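# Agreement Implies Accuracy at a Square-Root Rate: Sharp Bounds through Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurate Bayesian agents must be once their predictions approximately agree. For two agents whose signals are rectangle substitutes, Frongillo, Neyman and Waggoner proved that mean squared disagreement $\varepsilon$ implies error $O(\varepsilon^{1/3})$, whichever protocol was used. We determine the optimal rate. First, we show that the error left after agreement is essentially a complex interaction between the signals, measured by variance reduction. Second, under rectangle substitutes we bound the error by $\frac34\sqrt\varepsilon$, and give examples with error $(\frac12-o(1))\sqrt\varepsilon$. Third, we allow $n$ agents and relax substitutability by a factor $\kappa$, which additive models can certify. The worst-case error is then $\Theta(\min\{1,(n\kappa)^{3/2}\sqrt\varepsilon\})$. Finally, we extend the two-agent result to proper losses, where the optimal rate for the log loss is $\Theta(\sqrt{\varepsilon\log(1/\varepsilon)})$.

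## I. Introduction

In many prediction tasks, the features are divided among parties who cannot pool them. A physician and a diagnostic model see different records of a patient, and traders in a prediction market hold different evidence. Such parties can still exchange predictions. Bayesian agents with a common prior cannot agree to disagree [1], and they reach approximate agreement after a conversation whose length does not depend on the size of their signals [2].

However, the agreed prediction can be poor. If the target is the XOR of two independent fair bits, two agents who hold one bit each agree on $1/2$ at once. Frongillo, Neyman and Waggoner [3] rule this out by assuming that the signals are *rectangle substitutes*. They prove that any protocol ending with disagreement $\varepsilon$ leaves both agents within mean squared error $O(\varepsilon^{1/3})$ of the prediction from the pooled signals. To our knowledge, the optimal rate has remained unknown. Their argument is also specific to two agents, and it does not tolerate a multiplicative loss in the substitutes inequality.

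The problem has a parallel in feature attribution. To analyze Asymmetric Shapley Values, Kelen, Petreczky, Kersch and Benczúr [4] measure the interaction of features by variance reduction. They observe that the measured value mixes *redundant information* with *complex interaction*, and that these two effects can cancel. They separate the effects by restricting to generalized additive models (GAMs). For communicating agents, a shared prediction is redundant information. We condition it away and measure how much complex interaction it was hiding.

We address three research questions:

- **RQ1.** What determines the error that remains after approximate agreement?
- **RQ2.** What is the optimal rate under rectangle substitutes?
- **RQ3.** Does the guarantee extend to many agents, and to targets that GAMs explain only in part?

Our answers are summarized below. All upper bounds hold for arbitrary protocols, as defined in Section III.

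| Setting | Bound in [3] | Worst-case error, this paper |
|---|---|---|
| Two agents, squared loss | $O(\varepsilon^{1/3})$ | between $(\frac12-o(1))\sqrt\varepsilon$ and $\frac34\sqrt\varepsilon$ |
| $n$ agents, $\kappa$-substitutes | not covered | $\Theta(\min\{1,(n\kappa)^{3/2}\sqrt\varepsilon\})$ |
| Two agents, log loss | $\varepsilon^{1/3}$ up to logarithms | $\Theta(\sqrt{\varepsilon\log(1/\varepsilon)})$ |

Section II reviews earlier work, and Section III gives the definitions. Sections IV, V and VI answer the three questions in order. Section VII treats other losses. The longer proofs are in the Appendix.

## II. Related literature

Convergence to agreement was proved in [5] and quantified in [2]. Informational substitutes were developed by Chen and Waggoner [6]. The closest work to ours is [3], also presented in [7]. We take its model and two steps of its proof: dividing the range of predictions into intervals, and applying the substitutes inequality where one agent's prediction lies in one interval. That proof pays for the probability that two predictions fall into different intervals. We pay only for the error carried by that event, or avoid boundary effects by letting the intervals overlap.

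Other results on aggregation concern particular dynamics or signal structures. Ostrovsky [8] studies limits of market prices, and Kong and Schoenebeck [9] study many agents with conditionally independent signals. Collina et al. [10] give efficient protocols that compete with predictors on the pooled features under a weak learning condition, which covers additive classes of bounded norm. Our condition in Section VI is of a similar kind, but our guarantee uses only the final disagreement and no other property of the conversation.

Our parameter $\kappa$ is the reciprocal of a submodularity ratio in the sense of Das and Kempe [11]. Its link to GAMs rescales the covariance argument of [4, Theorem VI.2], a paper that does not consider communication. Randomly shifted grids are a standard tool in geometric algorithms, see, e.g., [12]. The covering in Appendix E is an elementary relative of cap coverings of convex bodies [13].

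## III. Background

### A. Variance reduction and substitutes

Let $T\in[0,1]$ be the target. Agent $i$ observes the signal $X_i$, for $i=1,\dots,n$ and $n\ge2$, and all agents know the joint distribution. Write $X=(X_1,\dots,X_n)$ and $f=E[T\mid X]$.

A *rectangle* is an event $R=\{X_1\in S_1,\dots,X_n\in S_n\}$ of positive probability. Following the notation of [4], the variance reductions on $R$ and their interaction are

$$
L_R(X_i)=\sigma^2\big(E[T\mid X_i,R]\,\big|\,R\big),\qquad L_R(X)=\sigma^2(f\mid R),\qquad W_R=L_R(X)-\sum_i L_R(X_i).
$$

For $\kappa\ge1$, we call the signals *$\kappa$-substitutes* if

$$
L_R(X)\le\kappa\sum_i L_R(X_i)\quad\text{for every rectangle }R. \tag{1}
$$

The *rectangle substitutes* of [3] are the case $n=2$, $\kappa=1$, where (1) says that $W_R\le0$.

### B. Agreement protocols

In a protocol, each message is a function of the sender's signal and the earlier messages. We assume countably many possible transcripts $\Pi$, so that the transcripts partition the probability space into rectangles. Public randomness is allowed, since we can condition on it.

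The final prediction of agent $i$ is $a_i=E[T\mid X_i,\Pi]$. The *disagreement* and the *errors* are

$$
\varepsilon=E\big[(\max_i a_i-\min_i a_i)^2\big],\qquad e_i=E[(f-a_i)^2],\qquad e=\max_i e_i .
$$

Condition (1) is inherited by the conditional distribution on every rectangle, and both $\varepsilon$ and $e_i$ are averages over transcripts. By Jensen's inequality, a bound on $e_i$ that is concave in $\varepsilon$ therefore holds for all protocols once it holds for the empty one. From now on we take $a_i=E[T\mid X_i]$.

We will repeatedly use the identity

$$
\inf_{\delta>0}\big(\alpha\delta^2+b/\delta\big)=3(\alpha b^2/4)^{1/3}\qquad(\alpha>0,\ b\ge0). \tag{2}
$$

## IV. Variance reduction after agreement

Even under exact agreement, each agent's variance reduction can be large, because the common prediction varies. To remove this redundancy, divide the real line into half-open cells of length $\delta$, with a uniformly random shift independent of the data. Two numbers at distance $z$ are separated with probability at most $z/\delta$. The expected squared distance of a number from the center of its cell is $\delta^2/12$.

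For each cell, the event that it contains all of $a_1,\dots,a_n$ is a rectangle or a null event. Summing over these rectangles and averaging over the shift, define

$$
A_i=E\sum_R P(R)L_R(X_i),\qquad B=E\sum_R P(R)L_R(X),\qquad \overline W=B-\sum_iA_i .
$$

Thus $\overline W$ is the average interaction inside the cells.

**Proposition IV.1.** *For any signals and any $\delta>0$, with $s=\sqrt{\varepsilon e}/\delta$,*

$$
A_i\le\frac{\delta^2}{6}+s,\qquad e_i-\frac32s\le B-A_i\le e_i . \tag{3}
$$

*Consequently, $\overline W\le e\le\overline W+n(\delta^2/6+2s)$.*

The proof is in Appendix A. If $\varepsilon e>0$, the best choice of $\delta$ in (2) gives

$$
0\le e-\overline W\le2n(\varepsilon e)^{1/3}. \tag{4}
$$

This answers RQ1: with no assumption on the signals, the error equals the interaction inside the cells, up to a remainder that vanishes with the disagreement. The remainder contains the error itself. Replacing $e$ by $1$ on the right of (4) gives a cube root, whereas solving for $e$ when $\overline W\le0$ gives a square root.

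## V. Analysis of rectangle substitutes

For two agents, a direct argument gives a small constant.

**Theorem V.1 (Square-root rate).** *If two signals are rectangle substitutes, then after any protocol*

$$
e\le\tfrac34\sqrt\varepsilon .
$$

The proof is in Appendix B. For instance, Aaronson's discretized protocol reaches disagreement $\varepsilon$ with $O(1/\varepsilon)$ bits [2], [3]. It therefore reaches error $\eta$ with $O(\eta^{-2})$ bits, where the cube-root bound gives $O(\eta^{-3})$.

The exponent is optimal already for binary signals.

**Example 1 (Masked interaction).** Let $X_1$ be a fair bit, and obtain $X_2$ by flipping it with probability $p\in(0,1/3]$. For $y\in[0,1]$, let

$$
f(0,0)=0,\qquad f(1,1)=y,\qquad f(0,1)=f(1,0)=1 .
$$

Each agent predicts $p$ on seeing $0$, and $p+(1-p)y$ on seeing $1$. On the whole space,

$$
L(X_i)=\tfrac14(1-p)^2y^2,\qquad e=e_i=\tfrac12p(1-p)\big(1+(1-y)^2\big),\qquad W=e-L(X_1).
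$$

We have $W>0$ at $y=0$ and $W\le0$ at $y=1$, so we can choose $y$ with $W=0$. On every other rectangle one signal is constant, which gives $W_R=0$. Hence the signals are rectangle substitutes. Moreover,

$$
\varepsilon=p(1-p)^2y^2=4pe,\qquad p/3\le e\le p. \tag{5}
$$

As $p\to0$, we have $y\to0$ and $e/p\to1$. Therefore $e=(\frac12-o(1))\sqrt\varepsilon$.

The example exhibits the cancellation described in [4]. The target jumps when the bits differ, and neither agent can detect this event. This complex interaction has size about $p$. The redundant knowledge of the usually common bit has size about $y^2/4$, just enough to hide it. The predictions differ only by about $y$, and only with probability $p$.

Theorem V.1 and Example 1 answer RQ2.

## VI. Many agents and generalized additive models

The requirement $\kappa=1$ is fragile. For independent signals, the best additive model has variance reduction $\sum_iL(X_i)$, as in [4, Theorem VI.1]. Hence $\kappa=1$ forces $f$ to be exactly additive. A larger $\kappa$ corresponds to a target that additive models explain in part.

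**Proposition VI.1 (Additive certificates).** *Let $\gamma,\lambda\in(0,1]$. Suppose that on every rectangle $R$ there is a sum $F=\sum_iF_i(X_i)$ of square-integrable functions such that, conditionally on $R$,*

$$
\sigma^2(f)-\sigma^2(f-F)\ge\gamma\,\sigma^2(f),\qquad \sigma^2(F)\ge\lambda\sum_i\sigma^2(F_i). \tag{6}
$$

*Then the signals are $1/(\gamma\lambda)$-substitutes. Conversely, $\kappa$-substitutes satisfy (6) with $\gamma=1/(n\kappa)$ and $\lambda=1/\kappa$.*

*Proof.* Condition on $R$. No function of $X_i$ reduces variance by more than $L_R(X_i)$. Applying this to $\lambda F_i$ gives

$$
\sum_iL_R(X_i)\ge\sum_i\big(2\lambda\,\mathrm{cov}(f,F_i)-\lambda^2\sigma^2(F_i)\big)\ge\lambda\big(2\,\mathrm{cov}(f,F)-\sigma^2(F)\big)\ge\lambda\gamma L_R(X).
$$

For the converse, take $F_i=E[f\mid X_i,R]/n$ and write $S=\sum_iL_R(X_i)$. Then $\mathrm{cov}(f,F)=S/n$, $\sum_i\sigma^2(F_i)=S/n^2$ and $\sigma^2(F)\le S/n$. So $F$ reduces variance by at least $S/n\ge\sigma^2(f)/(n\kappa)$. Finally, Cauchy–Schwarz gives $S^2/n^2\le\sigma^2(f)\sigma^2(F)\le\kappa S\,\sigma^2(F)$. ∎

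The two parameters match the two failure modes identified in [4]. The value $\gamma$ limits complex interactions, and $\lambda$ limits cancellation between additive components.

**Example 2 (Link function).** Let the signals take finitely many real values and be affiliated, meaning that $P(x\vee x')P(x\wedge x')\ge P(x)P(x')$ for coordinatewise maxima and minima. Let $f=h(F)$, where $F=\sum_iF_i(X_i)$ has nondecreasing components and $0<\alpha\le h'\le1$ on an interval containing its range.

Affiliation is preserved on rectangles. By the FKG inequality [14], nondecreasing functions of affiliated variables have nonnegative covariance, so we may take $\lambda=1$. Writing covariances through two independent copies gives $\mathrm{cov}(f,F)\ge\alpha\sigma^2(F)$ and $\mathrm{cov}(f,F)\ge\sigma^2(f)$. The best multiple of $F$ thus satisfies (6) with $\gamma=\alpha$, and the signals are $1/\alpha$-substitutes.

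Our main result determines the worst case in all three parameters.

**Theorem VI.2 (Optimal rate for many agents).** *If $n$ signals are $\kappa$-substitutes, then after any protocol*

$$
e\le2(n\kappa)^{3/2}\sqrt\varepsilon .
$$

*Conversely, there is an absolute constant $c>0$ with the following property. For all $n\ge2$, $\kappa\ge1$ and $\varepsilon>0$, there are finite-valued $\kappa$-substitutes with disagreement at most $\varepsilon$ and*

$$
e_i\ge c\,\min\{1,(n\kappa)^{3/2}\sqrt\varepsilon\}\quad\text{for every }i .
$$

The proof is in Appendix C. In particular, (6) guarantees error at most $2(n/(\gamma\lambda))^{3/2}\sqrt\varepsilon$, which answers RQ3. The lower bound stretches Example 1 so that the predictions can change in small steps.

**Example 3 (Long cycle).** Let $N\ge2$ and $0<q\le1/(100N)$. Take a cycle with $2N+2$ edges, whose vertices belong alternately to two agents. A random edge is drawn, and each agent observes their own endpoint.

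Two opposite edges $h_0,h_1$ are *heavy*, with probability $1/2-Nq$ each. The others are *light*, with probability $q$ each. On both arcs, number the light edges $1,\dots,N$ from $h_0$ to $h_1$. Let $T=f=1/2+g/4$, where

$$
g(h_0)=0,\qquad g(h_1)=\sqrt q,\qquad g(\text{light edge }j)=(-1)^j+j\sqrt q/N .
$$

These signals are $90N$-substitutes, with $\varepsilon\le q^2/N$ and $e_1,e_2\ge Nq/16$. Appendix D gives the calculation.

The alternating signs cancel in the agents' predictions. A rectangle that cuts an arc exposes them at an endpoint, and a rectangle that contains both heavy edges has enough redundancy to satisfy (1).

## VII. Extension to classification

Class probabilities are often evaluated by the log loss or another proper loss. Such a loss is described by its negative Bayes risk $G:[0,1]\to\mathbb R$, which is convex. We assume that $G$ is continuous and not affine. In this section $n=2$.

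Replace the variance in the definition of $L_R$ by the Jensen gap

$$
\Gamma(V)=E[G(V)]-G(E[V]).
$$

The signals are *rectangle substitutes for $G$* if the resulting $W_R$ is always at most zero. The error of agent $i$ is the excess loss $e_i=E[G(f)]-E[G(a_i)]$. Disagreement can be measured by either of

$$
J(x,y)=\frac{G(x)+G(y)}2-G\Big(\frac{x+y}2\Big),\qquad D(x\,\|\,y)=G(x)-G(y)-G'(y)(x-y).
$$

Here $G'$ is any choice of subgradient. At an endpoint $y$ with infinite slope, we set $D(x\,\|\,y)=\infty$ for $x\ne y$, and $D(y\,\|\,y)=0$.

The results of [3] use $J$ and assume an approximate triangle inequality: for some $C\ge1$,

$$
J(x,z)\le C\big(J(x,y)+J(y,z)\big)\qquad(x\le y\le z). \tag{7}
$$

Subtracting an affine function changes none of these quantities, so assume $G(0)=G(1)=0$. Put $H=-G$ and

$$
\omega(p)=H(p)+H(1-p)\ \text{ for }p\le\tfrac12,\qquad \omega(p)=\omega(\tfrac12)\ \text{ for }p>\tfrac12 .
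$$

The function $\omega$ is concave and nondecreasing.

**Theorem VII.1 (Proper losses).** *Let two signals be rectangle substitutes for $G$. After any protocol, and for every $\beta>0$, the following hold.*

*(a) If $G$ satisfies (7) and $E[J(a_1,a_2)]\le\varepsilon$, then $e_1,e_2\le18C^2\beta+2\omega(\varepsilon/\beta)$.*

*(b) For arbitrary $G$, if $E[D(a_1\,\|\,a_2)]\le\varepsilon$, then $e_2\le108\beta+2\omega(\varepsilon/\beta)$.*

*Conversely, for every $G$ and all sufficiently small $p>0$, there are binary rectangle substitutes for $G$ with $E[J(a_1,a_2)]\le\frac32p\,\omega(p)$ and $e_1=e_2\ge\omega(p)/4$.*

The proof is in Appendix E. The theorem determines the rate for every loss satisfying (7). For small $\varepsilon$, solve $\frac32p\,\omega(p)=\varepsilon$ and take $\beta=\frac32\omega(p)$. The worst-case error then lies between $\omega(p)/4$ and $(27C^2+2)\,\omega(p)$.

For the log loss, $J$ is the Jensen–Shannon divergence. Its square root is a metric [15], so (7) holds with $C=2$. Since $\omega(p)\sim2p\log(1/p)$, the worst-case error is $\Theta(\sqrt{\varepsilon\log(1/\varepsilon)})$.

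For general losses, agreement in $J$ is not enough. Under the zero-one loss, an agent who knows a fair label and an agent who knows nothing have $J=0$. Part (b) covers such losses by using $D(a_1\,\|\,a_2)$, the regret that agent 1 expects from acting on the prediction of agent 2. For any binary decision problem with losses in $[0,1]$, the Bayes risk is 1-Lipschitz. Then $\omega(p)\le2p$, and (b) gives $e_2\le42\sqrt\varepsilon$.

## VIII. Conclusions

We determined the rate at which agreement implies accuracy for substitutable signals. Under squared loss the rate is a square root, and we found its dependence on the number of agents and the degree of substitutability up to an absolute constant. For two agents and losses satisfying (7), the rate is fixed by the Bayes risk near $0$ and $1$. The upper and lower bounds can both be read as measuring how much complex interaction redundant information can hide.

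We have not determined the best constant in Theorem V.1, which lies between $1/2$ and $3/4$. General losses with $\kappa>1$ and protocols with private randomness are also outside our results.

## IX. Appendix

We write $E[V;U]$ for $E[V\mathbf 1_U]$.

### A. Proof of Proposition IV.1

Let $Z=\max_i a_i-\min_i a_i$, and let $U$ be the event that all predictions lie in one cell. Given $X$, the probability of $U^c$ over the shift is at most $Z/\delta$.

Fix the shift, and put

$$
\tilde a_i=E[f\mid X_i,U],\qquad q_i=P(U^c\mid X_i),\qquad v_i=\sigma^2(f\mid X_i).
$$

Where $q_i=1$, the value of $\tilde a_i$ is irrelevant. The signal $X_i$ determines the cell of $a_i$. Hence $\tilde a_i=E[f\mid X_i,R]$ on each of the rectangles $R$ that make up $U$.

Since $\mathrm{cov}(f,\mathbf 1_U\mid X_i)=(1-q_i)(\tilde a_i-a_i)$, Cauchy–Schwarz gives

$$
(1-q_i)(\tilde a_i-a_i)^2\le q_iv_i .
$$

From here on, expectations include the shift. The variable $v_i$ does not depend on the shift, and it satisfies $v_i\le1/4$ and $E[v_i]=e_i$. Therefore

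$$
E[(\tilde a_i-a_i)^2;U]\le E[v_i;U^c]\le\frac{E[v_iZ]}\delta\le\frac{\sqrt{\varepsilon E[v_i^2]}}\delta\le\frac s2 . \tag{8}
$$

Similarly, since $|f-a_i|\le1$,

$$
E[(f-a_i)^2;U^c]\le\frac{E[|f-a_i|Z]}\delta\le s . \tag{9}
$$

Let $c_i$ be the center of the cell of $a_i$, which is constant on each $R$. A variance is at most the mean squared distance from any constant, so (8) gives

$$
A_i\le E[(\tilde a_i-c_i)^2;U]\le2E[(a_i-c_i)^2]+2E[(\tilde a_i-a_i)^2;U]\le\frac{\delta^2}6+s .
$$

By the law of total variance on each $R$, followed by orthogonality,

$$
B-A_i=E[(f-\tilde a_i)^2;U]=e_i-E[(f-a_i)^2;U^c]-E[(\tilde a_i-a_i)^2;U].
$$

Together with (8) and (9), this proves (3). For the last claim, choose $i$ with $e_i=e$ and apply (3) to $\overline W=(B-A_i)-\sum_{j\ne i}A_j$. ∎

### B. Proof of Theorem V.1

By symmetry it suffices to bound $e_2$. Let $(f',a_1')$ be a conditionally independent copy of $(f,a_1)$ given $X_2$. Since $a_2$ is a function of $X_2$,

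$$
\tfrac12E[(f-f')^2]=e_2,\qquad \tfrac12E[(a_1-a_1')^2]=E[\sigma^2(a_1\mid X_2)]\le\varepsilon . \tag{10}
$$

Use the shifted grid of Section IV. For a cell $I$ with center $c$ and $P(a_1\in I)>0$, consider the rectangle $R=\{a_1\in I\}$. It restricts only the first signal, so $E[f\mid X_1,R]=a_1$ on $R$. Thus

$$
\begin{aligned}
\tfrac12E[(f-f')^2;\ a_1,a_1'\in I]
&=E\big[P(R\mid X_2)^2\,\sigma^2(f\mid X_2,R)\big]\\
&\le E\big[P(R\mid X_2)\,\sigma^2(f\mid X_2,R)\big]\\
&=P(R)\big(L_R(X)-L_R(X_2)\big)\\
&\le P(R)L_R(X_1)\le E[(a_1-c)^2;R].
\end{aligned}
$$

Summing over the cells and averaging over the shift gives

$$
\tfrac12E\Big[(f-f')^2\Big(1-\frac{|a_1-a_1'|}\delta\Big)\Big]\le\frac{\delta^2}{12}.
$$

Using $|f-f'|\le1$, Cauchy–Schwarz and (10), we obtain

$$
e_2\le\frac{\delta^2}{12}+\frac{\sqrt{\varepsilon e_2}}\delta\qquad\text{for every }\delta>0 .
$$

By (2), $e_2^3\le\frac9{16}\varepsilon e_2$, which is the claim. ∎

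### C. Proof of Theorem VI.2

*Upper bound.* Condition (1) gives $B\le\kappa\sum_iA_i$. By (3) and $n\kappa\ge2$,

$$
e\le B+\tfrac32s\le n\kappa\Big(\frac{\delta^2}6+s\Big)+\tfrac32s\le n\kappa\Big(\frac{\delta^2}6+\frac{7\sqrt{\varepsilon e}}{4\delta}\Big).
$$

By (2), $e^3\le\frac{441}{128}(n\kappa)^3\varepsilon e$. Since $441/128<4$, the bound follows.

*Lower bound.* Start with two signals that are $\kappa_0$-substitutes. Give the first to $\lfloor n/2\rfloor$ agents and the second to the others. The errors and the disagreement do not change, and every rectangle of the new signals is a rectangle of the original two. So (1) holds whenever $\kappa\lfloor n/2\rfloor\ge\kappa_0$.

If $n\kappa<540$, use Example 1 with $p=\min\{\sqrt\varepsilon/2,1/3\}$. By (5), the disagreement is at most $4p^2\le\varepsilon$ and every error is at least $p/3$. This suffices because $n\kappa$ is bounded.

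Otherwise use Example 3 with

$$
N=\lfloor n\kappa/270\rfloor,\qquad q=\min\{\sqrt{N\varepsilon},\,1/(100N)\}.
$$

Then $N\ge2$ and $\kappa\lfloor n/2\rfloor\ge n\kappa/3\ge90N$. The disagreement is at most $q^2/N\le\varepsilon$, and every error is at least $\frac1{16}\min\{N^{3/2}\sqrt\varepsilon,1/100\}$. As $N\ge n\kappa/540$, the claim follows. ∎

### D. Calculations for Example 3

We work with $g$. Passing to $f$ divides every squared quantity by $16$.

A rectangle $R$ is an induced subgraph of the cycle. The prediction $a_v$ at a vertex $v$ is the weighted mean of $g$ over its edges in $R$. We have $\sqrt q\le0.1$, each heavy edge has probability at least $0.49$, and $0.9\le|g|\le1.1$ on light edges. Ignoring isolated vertices, there are three cases:

1. If $v$ meets a heavy edge of $R$, then $a_v$ is within $1.1q/0.49\le3q$ of the value on that edge.
2. If $v$ meets the light edges $j$ and $j+1$ of $R$, then $a_v=(j+\frac12)\sqrt q/N$.
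3. If the only edge of $R$ at $v$ is light, then $|a_v|\ge0.9$.

In the first two cases, $|a_v|\le0.13$.

*Error.* On the whole cycle, case 3 does not occur. Each agent therefore misses $g$ by at least $0.77$ on every light edge. Each error is at least $2Nq(0.77)^2\ge Nq$.

*Disagreement.* By symmetry of the two arcs, the endpoints of a heavy edge make equal predictions. On a light edge the predictions differ by at most $1.5\sqrt q/N$, plus $3q$ on the four edges next to a heavy edge. The disagreement is thus at most

$$
2Nq\cdot2\Big(\frac{1.5\sqrt q}N\Big)^2+4q\cdot2(3q)^2=\frac{9q^2}N+72q^3\le\frac{10q^2}N .
$$

*Substitutes.* If no two edges of $R$ are adjacent, either signal determines $g$ on $R$, and (1) holds. Consider any other rectangle. We have

$$
P(R)L_R(X)\le E[g^2]\le2Nq(1.1)^2+q/2\le3Nq .
$$

Let $\mu=E[g\mid R]$, and let $w_v$ be the total probability of the edges of $R$ at $v$. Then

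$$
Q:=P(R)\big(L_R(X_1)+L_R(X_2)\big)=\sum_vw_v(a_v-\mu)^2 .
$$

It suffices to show $Q\ge q/30$. Two vertices of weight at least $w$, whose predictions differ by at least $\Delta$, contribute at least $w\Delta^2/2$ to this sum.

If $R$ contains both heavy edges, take one endpoint of each. Their predictions differ by at least $\sqrt q-6q\ge0.4\sqrt q$. Hence $Q\ge0.49\cdot0.16q/2\ge q/30$.

Otherwise $R$ is a union of paths and has at most one heavy edge. Some path has at least two edges, and at least one of its end edges is light. The outer endpoint of that edge falls under case 3, while an interior vertex of the path falls under case 1 or 2. Hence $Q\ge q(0.77)^2/2\ge q/30$. ∎

### E. Proof of Theorem VII.1

For an interval $I$, write $J(I)$ for the value of $J$ at its endpoints. We use three consequences of convexity.

- $J(I)$ is nondecreasing under inclusion of intervals.
- If $V\in I$, then $\Gamma(V)\le2J(I)$. Indeed, $\Gamma(V)$ is at most the largest distance between $G$ and its chord over $I$. This distance is a nonnegative concave function, so its maximum is at most twice its midpoint value.
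- For $x,y,q\in[0,1]$, we have $|H(x)-H(y)|\le\omega(|x-y|)$ and $q\max H\le\omega(q)$. The first inequality holds because an increment of $H$ over length $d$ lies between $-H(1-d)$ and $H(d)$. The second follows from $\max H\le\omega(1)$ and the concavity of $\omega$.

**Lemma IX.1.** *Let the signals be rectangle substitutes for $G$. Let $\mathcal I$ be a finite family of intervals with $J(I)\le b$, such that each point lies in at most $m$ of them. For any measurable choice $I(X_2)\in\mathcal I$,*

$$
e_2\le2mb+2\omega\big(P(a_1\notin I(X_2))\big).
$$

*Proof.* Let $U=\{a_1\in I(X_2)\}$, $q=P(U^c\mid X_2)$ and $\tilde a=E[f\mid X_2,U]$. If $q<1$, then $|a_2-\tilde a|\le q$. Since $H\ge0$,

$$
\begin{aligned}
\Gamma(f\mid X_2)&=H(a_2)-E[H(f)\mid X_2]\\
&\le H(\tilde a)+\omega(q)-(1-q)E[H(f)\mid X_2,U]\\
&=(1-q)\,\Gamma(f\mid X_2,U)+qH(\tilde a)+\omega(q)\\
&\le(1-q)\,\Gamma(f\mid X_2,U)+2\omega(q).
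\end{aligned}
$$

If $q=1$, the last bound holds with its first term read as zero.

Put $R_I=\{a_1\in I\}$, omitting null events. Jensen gaps are nonnegative, so the expectation of the first term is at most

$$
\begin{aligned}
\sum_{I}E\big[P(R_I\mid X_2)\,\Gamma(f\mid X_2,R_I)\big]
&=\sum_IP(R_I)\big(L_{R_I}(X)-L_{R_I}(X_2)\big)\\
&\le\sum_IP(R_I)\,\Gamma(a_1\mid R_I)\le2mb .
\end{aligned}
$$

Jensen's inequality for $\omega$ bounds the second term. ∎

For $b>0$, define knots $0=x_0<\dots<x_M=1$ by letting $x_{k+1}$ be the largest $y\le1$ with $J(x_k,y)\le b$. There are finitely many knots, by uniform continuity. Every cell between consecutive knots has $J=b$, except possibly the last.

*Part (a).* Take the knots for $b=\beta$, with half-open cells and the last cell closed. For each cell, form the union of that cell and its neighbors. These intervals overlap at most three times. Two applications of (7) show that each has $J\le3C^2\beta$.

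Let $I(X_2)$ be the interval formed around the cell of $a_2$. If $a_1\notin I(X_2)$, a whole cell other than the last lies between $a_1$ and $a_2$, so $J(a_1,a_2)\ge\beta$. By Markov's inequality, this has probability at most $\varepsilon/\beta$. Lemma IX.1 gives the bound on $e_2$, and the bound on $e_1$ is symmetric.

*Part (b).* We construct a family with $J\le9\beta$ and overlap at most six, such that every interval with $J\le\beta$ lies inside one member. Take the knots for $b=2\beta$. If $M=1$, the single interval $[0,1]$ suffices.

Otherwise let $\hat G$ interpolate $G$ linearly between the knots, and define $\hat J$ from $\hat G$. Then $0\le\hat G-G\le4\beta$, and so $|\hat J-J|\le4\beta$. Let $d_k$ be the increase in the slope of $\hat G$ at an interior knot $x_k$. For $[u,v]\subseteq[x_{k-1},x_{k+1}]$,

$$
\hat J(u,v)=\frac{d_k}2\max\big\{0,\min\{x_k-u,\ v-x_k\}\big\}. \tag{11}
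$$

Put $r_k=10\beta/d_k$, with $r_k=\infty$ if $d_k=0$. For each interior knot, include in the family the two intervals

$$
[x_{k-1},x_{k+1}]\cap\{x\ge x_k-r_k\},\qquad [x_{k-1},x_{k+1}]\cap\{x\le x_k+r_k\}.
$$

By (11), they have $\hat J\le5\beta$ and hence $J\le9\beta$. Each point lies in at most six members.

An interval with $J\le\beta$ cannot contain two interior knots, so it lies in some $[x_{k-1},x_{k+1}]$. It has $\hat J\le5\beta$, and by (11) it lies in one of the two members for $x_k$. This completes the construction.

The set $\{x:D(x\,\|\,a_2)\le\beta\}$ is an interval with $J\le\beta$. Indeed, if the slope at $a_2$ is infinite, the set is a single point. Otherwise $D(\cdot\,\|\,a_2)$ is nonnegative and differs from $G$ by an affine function. Let $I(X_2)$ be the first member of the family containing this set. Markov's inequality gives $P(a_1\notin I(X_2))\le\varepsilon/\beta$. Lemma IX.1 with $m=6$ and $b=9\beta$ proves (b).

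*Lower bound.* Replacing $T$ by $1-T$ and reflecting $G$ if necessary, assume $H(p)\ge\omega(p)/2$. Use the signals and the function $f$ of Example 1, and write $v=p+(1-p)y$. On the whole space,

$$
L(X_i)=J(p,v),\qquad e=e_i=\tfrac12H(p)+\tfrac12\big(H(v)-(1-p)H(y)\big),\qquad W=e-J(p,v).
$$

The difference $H(v)-(1-p)H(y)$ is nonnegative by concavity. It is at most $\omega(p)+pH(y)\le2\omega(p)$, since $|v-y|\le p$. Hence

$$
\omega(p)/4\le e\le\tfrac32\omega(p)\qquad\text{for every }y .
$$

At $y=0$ we have $W=e\ge0$. At $y=1$ we have $W<0$ for all small $p$, because $e\to0$ and $J(p,1)\to H(1/2)>0$. Choose $y$ with $W=0$. Every other rectangle fixes one signal and has $W_R=0$, so the signals are rectangle substitutes for $G$. Finally,

$$
E[J(a_1,a_2)]=pJ(p,v)=pe\le\tfrac32p\,\omega(p).\qquad\blacksquare
$$
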